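# On the disorder problem with arbitrarily timed shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of an observed process changes at one of a sequence of observable shocks. The known exact solutions of this disorder problem take the shocks to be a Poisson process independent of the noise. We assume only a bound on their average rate, so they may cluster, react to the data, or be placed by an adversary. We solve the resulting minimax problem exactly. The optimal rule is a CUSUM chart that receives a fixed head start at every shock. The solution covers i.i.d. observations with an atomless likelihood ratio, a broad class of Lévy processes, and several types of shocks with separate rates and delay requirements. There is a finite critical rate above which observing the shocks gives no gain at all. For a Wiener process, the optimal rule, the minimax delay and the critical rate are explicit. We also find the minimax value of Sezer's Bayes risk when only a bound on the mean change time replaces the Poisson assumption.

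*AMS subject classifications.* Primary 62L10; secondary 62L15, 62C20, 60G40.

*Key words and phrases.* Sequential change detection, observable shocks, CUSUM, head start, stopping games.

## 1. Introduction

Let a process $X$ be observed together with a sequence of shocks. At a hidden time $\Theta$, which is one of the shock times, the law of $X$ changes. The basic example is
$$X_t=W_t+\mu(t-\Theta)^+ ,$$
where $W$ is a Wiener process and $\mu\neq0$. We want to raise an alarm soon after $\Theta$, and rarely before it.

Two exact solutions of this problem are known. Moustakides [8] introduced it and solved it for an extension of Lorden's criterion. Sezer [12] solved the Bayesian version, in which each shock causes the change with probability $p$, and showed numerically that seeing the shocks can reduce the risk considerably. In both papers the shocks form a Poisson process independent of $W$.

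The motivating applications do not fit this assumption. Earthquakes come in clusters, financial news responds to prices, and an intruder can produce decoys. It is therefore natural to ask how shocks should be used when their law is unknown, and whether any gain remains. Here we assume only that at most $\lambda t$ shocks occur by time $t$. We minimize the worst-case delay while allowing, on average, one false alarm per $\gamma$ units of time.

The answer for the Wiener process is as follows. Put
$$I=\mu^2/2,\qquad g(x)=e^x-1-x,\qquad m=\lambda\gamma,$$
and let $h_0>0$ solve $g(h_0)=I\gamma$. We take $m>1$, since otherwise one can afford an alarm after every shock. Reflect the log-likelihood ratio $\mu X_t-It$ at zero. At each shock, raise it to a level $s$ if it is below $s$. When it reaches a level $h$, give an alarm and restart it from zero.

If $m<e^{h_0}$, this rule is exactly minimax with
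$$s=\frac{I\gamma+\log m}{m-1}-1,\qquad h=s+\log m, \tag{1.1}$$
and the minimax delay is
$$d^*=\frac1I\Big[\log m-\Big(1-\frac1m\Big)e^{-s}\Big]. \tag{1.2}$$
If $m\ge e^{h_0}$, the minimax choice is $s=0$, $h=h_0$. This is Page's CUSUM rule [10], which ignores the shocks. Thus the shocks are useful if and only if
$$\lambda<\lambda_c=\frac{\mu^2}{2}+\frac{1+h_0}{\gamma}. \tag{1.3}$$
The Poisson model has no such transition: for every $\lambda$, the formulas of [8] give a gain that stays positive as $\gamma\to\infty$.

The form of the optimal rule and the existence of a critical rate are not special to the Wiener process. We prove both for general observations with stationary independent increments, under a continuity assumption. We also allow several types of shocks, and changes that come without any shock.

Without shocks, the minimax problem goes back to Lorden [5], who related it to one-sided sequential tests. The exact optimality of CUSUM is due to Moustakides [7] in discrete time, to Shiryaev [13] and Beibel [1] for the Wiener process, and to Figueroa-López and Ólafsson [3] for Lévy processes. Ritov [11] obtained it from a game in which the change time depends on the data. Our result shows that CUSUM remains optimal even against an observer who is shown a set of candidate change times of finite, sufficiently large density. Robustness with respect to the laws of the observations, a different question, is treated in [15]. Head starts were proposed by Lucas and Crosier [6] as a practical device, and their asymptotic theory for the Shiryaev–Roberts rule is given in [14]. We know of no earlier exact solution for shocks with an unknown law.

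The proof rests on a stopping game played between two consecutive shocks. Three of its devices have precedents. Randomized stopping that reflects the opponent's likelihood ratio appears in De Angelis, Ekström and Glover [2]. Differentiating the cost of a reflected process in its initial point follows Karatzas and Shreve [4]. Enforcing an average constraint through a virtual queue is standard in network control [9].

Section 2 formulates the problem, and Section 3 solves the stopping game. Section 4 contains the main theorem and its consequences. Section 5 treats the Bayesian formulation. The appendices contain three deferred proofs.

## 2. Problem description

Time is either continuous or discrete. In the discrete case all times are integers, and processes are constant between integers.

Let $\mathbb P_\infty$ and $\mathbb P_0$ be two distinct laws of a càdlàg process with stationary independent increments that starts at zero. They describe $X$ before and after the change. We assume that they are equivalent on every bounded interval, and write $L_t=e^{Z_t}$ for the density of $\mathbb P_0$ with respect to $\mathbb P_\infty$ on $[0,t]$. Then $Z$ has stationary independent increments under both laws, and
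$$\phi:=\mathbb E_\infty L_1^{1/2}=\mathbb E_0L_1^{-1/2}<1 .$$
Since $\mathbb P_0(L_t<r)\le r^{1/2}\phi^{\lfloor t\rfloor}$, the passage times of $L$ above any level have finite $\mathbb P_0$-means.

**Assumption A1.** Either time is continuous and $Z$ enters $(0,\infty)$ immediately, or time is discrete and $Z_1$ has no atoms.

The first alternative holds whenever $Z$ has a Gaussian component. We put
$$d_{\min}=\mathbb E_0\inf\{t:Z_t>0\},$$
which is zero in continuous time.

Each shock has a type $k\in\{1,\dots,K\}$, and $N^k_t<\infty$ counts the shocks of type $k$ in $[0,t]$. Simultaneous shocks are allowed.

A *detector* is a measurable map from the path of $X$, the shocks and an independent random seed to a locally finite set of alarm times in $(0,\infty)$. The alarms in $(0,t]$ may depend only on the seed, on $X$ up to time $t$, and on the shocks strictly before $t$. We write $M_t$ for the number of alarms in $(0,t]$, and $\tau(t)$ for the first alarm strictly after $t$.

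A *scenario* is a filtered probability space with the following elements:

- adapted processes $X^\infty$ and $X^0$ with laws $\mathbb P_\infty$ and $\mathbb P_0$, each having increments independent of the past of the filtration;
- adapted counting processes $N^1,\dots,N^K$;
- a stopping time $\Theta\le\infty$.

The seed is $\mathcal F_0$-measurable, and the observed process is
$$X_t=X^\infty_{t\wedge\Theta}+X^0_t-X^0_{t\wedge\Theta}.$$
Given rates $\lambda_k\in(0,\infty)$, a scenario is *admissible* if
$$N^k_t\le\lambda_kt\qquad\text{for all }t\text{ and }k. \tag{2.1}$$

Fix delay bounds $d_k\in(d_{\min},\infty)$. We require that, in every admissible scenario,
$$\mathbb E[\tau(\Theta)-\Theta\mid\mathcal F_\Theta]\le d_k\quad\text{a.s. on }\{\text{a shock of type }k\text{ occurs at }\Theta\}. \tag{2.2}$$
Subject to (2.2), we minimize the *false alarm rate*
$$\mathrm{FAR}=\sup\ \limsup_{t\to\infty}\ \frac{\mathbb EM_t}{t}, \tag{2.3}$$
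where the supremum is over admissible scenarios with $\Theta=\infty$.

**Remark 2.1.** In continuous time, a rule that reacts instantly to a shock becomes a detector when its alarms are postponed by an arbitrarily small time. In discrete time, our convention is the usual one: $\Theta$ is the index of the last observation before the change.

## 3. A stopping game between two shocks

After a shock, there may be no further shocks. The detector must therefore run a test, that is, a stopping time $\sigma$ of $X$, with small $\mathbb E_0\sigma$. If the shock was harmless, an opponent can wait for this test to give a false alarm. The opponent can also give up at a time $\rho$ and spend another shock. In this section we solve this game when waiting has a fixed price per unit of time.

### 3.1. CUSUM with a head start

For $1\le y<B$, define
$$Y^y_t=L_t\max\Big\{y,\ \sup_{u\le t}\frac1{L_u}\Big\},\qquad \sigma_B^y=\inf\{t:Y^y_t\ge B\}. \tag{3.1}$$
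Thus $Y^y$ is $yL$ reflected at 1. Put
$$A_B(y)=\mathbb E_\infty\sigma^y_B,\quad D_B(y)=\mathbb E_0\sigma_B^y,\quad \beta_B=\frac1{A_B(1)},\quad \psi_B(y)=1-\beta_BA_B(y).$$
Both $A_B(y)$ and $D_B(y)$ are nonincreasing in $y$ and nondecreasing in $B$. We set $\psi_B=1$ on $[B,\infty)$. Then $\psi_B$ is nondecreasing and $\psi_B(1)=0$.

**Lemma 3.1.** *The functions $A_B(y)$ and $D_B(y)$ are finite and jointly continuous on $\{1\le y<B\}$. Both $A_B(1)$ and $D_B(1)$ tend to infinity with $B$.*

The proof is in Appendix B. For every stopping time $\nu\le\sigma_B^y$, possibly randomized, the strong Markov property gives
$$\mathbb E_\infty\psi_B(Y^y_\nu)=\psi_B(y)+\beta_B\mathbb E_\infty\nu . \tag{3.2}$$
The opponent's payoff is
$$J_B(\sigma,\rho)=\mathbb P_\infty(\sigma<\rho)-\beta_B\mathbb E_\infty(\sigma\wedge\rho).$$
Taking $\nu=\sigma^y_B\wedge\rho$ in (3.2), we obtain
$$J_B(\sigma_B^y,\rho)\le\psi_B(y)\qquad\text{for every randomized stopping time }\rho. \tag{3.3}$$

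### 3.2. The opponent's stopping time

We use the two-sided reflection map [16, Section 14.8]. Let $z$ be a càdlàg path with $z_0\in[0,h]$. There is a unique pair of nondecreasing càdlàg functions $l,l'$, starting at zero, such that $z+l-l'$ stays in $[0,h]$, the measure $dl$ is carried by the times when it equals $0$, and $dl'$ is carried by the times when it equals $h$. On bounded intervals, $l$ and $l'$ depend continuously on $z$ in the uniform norm.

Apply this to $z=\log y+Z$ and $h=\log B$, where $1\le y\le B$. With $S=e^{-l}$ and $Q=e^{-l'}$, we get
$$\widehat Y_t=\frac{yL_tQ_t}{S_t}\in[1,B]. \tag{3.4}$$
Let $V$ be an independent uniform variable on $(0,1)$, and define
$$\rho^y_B=\inf\{t:S_t\le V\}.$$
Given the path of $X$, this time has survival function $S$. Since $S_t\le\min\{1,BL_t\}\le(BL_t)^{1/2}$,
$$\mathbb P_\infty(\rho_B^y>t)=\mathbb E_\infty S_t\le B^{1/2}\phi^{\lfloor t\rfloor}. \tag{3.5}$$
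Moreover, $\widehat Y=1$ at time $\rho^y_B$ almost surely, because $-dS$ is carried by $\{t:\widehat Y_t=1\}$.

For fixed $B$, let
$$U(y)=\mathbb E_\infty\int_0^\infty S_t(\widehat Y_t-\kappa)\,dt,\qquad 1\le y\le B. \tag{3.6}$$
The integral converges absolutely by (3.5). Since $S>0$, there is a unique constant $\kappa$ for which $U(1)=D_B(1)$, and we use this constant. The next identity is proved in Appendix A.

**Lemma 3.2.** *We have $U(y)=D_B(1)+\int_1^yD_B(x)\,dx$. In particular, $0<U(y)\le U(B)$.*

**Proposition 3.3.** *Let $1\le y<B$. Every test $\sigma$ with $\mathbb E_0\sigma\le D_B(y)$ satisfies*
$$J_B(\sigma,\rho_B^y)\ge\psi_B(y). \tag{3.7}$$
*Hence $(\sigma^y_B,\rho^y_B)$ is a saddle point of the game restricted to such tests.*

*Proof.* Write $\rho=\rho^y_B$. By uniqueness of the reflection, $(\widehat Y_{\sigma+t},S_{\sigma+t}/S_\sigma)$ is the same construction started from $\widehat Y_\sigma$ and driven by the increments after $\sigma$. The strong Markov property gives
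$$U(y)=\mathbb E_\infty\Big[\int_0^\sigma S_t(\widehat Y_t-\kappa)\,dt+1_{\{\sigma<\infty\}}S_\sigma U(\widehat Y_\sigma)\Big].$$
We have $S\widehat Y\le yL$, $U\le U(B)$ and $\mathbb E_\infty\int_0^\sigma L_t\,dt=\mathbb E_0\sigma$. Therefore
$$U(y)\le y\,\mathbb E_0\sigma-\kappa\,\mathbb E_\infty(\sigma\wedge\rho)+U(B)\,\mathbb P_\infty(\sigma<\rho). \tag{3.8}$$

Now take $\sigma=\sigma_B^y$. Before this time $Q=1$ and $\widehat Y=Y^y$, and at this time $\widehat Y=B$. So (3.8) is an equality. Since $\widehat Y_\rho=1$, we also have $\rho\ne\sigma$ and $\psi_B(Y^y_{\sigma\wedge\rho})=1_{\{\sigma<\rho\}}$. By (3.2),
$$J_B(\sigma_B^y,\rho_B^y)=\psi_B(y). \tag{3.9}$$

For $y=1$, these two equalities read
$$\kappa\,\mathbb E_\infty(\sigma\wedge\rho)=U(B)\,\mathbb P_\infty(\sigma<\rho),\qquad \mathbb P_\infty(\sigma<\rho)=\beta_B\,\mathbb E_\infty(\sigma\wedge\rho).$$
The expectation is positive, so $\kappa=\beta_BU(B)$.

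For every $y$, the right-hand side of (3.8) thus equals $y\,\mathbb E_0\sigma+U(B)J_B(\sigma,\rho)$, and it is minimized by $\sigma_B^y$. Together with (3.9) and $\mathbb E_0\sigma\le D_B(y)$, this gives (3.7). The saddle point property follows from (3.3). ∎

**Remark 3.4.** Against the test $\sigma_B^y$, the opponent gives up when $Z$ has fallen by $\log y+E$, where $E=-\log V$ is a standard exponential variable. Suppose that the opponent sends no more shocks after a real change. Then silence during a fall of $Z$ is evidence for a change. This evidence exactly offsets the fall, and produces the reflection in (3.1).

## 4. The minimax value and an optimal detection rule

For a threshold $B$ and head starts $y_1,\dots,y_K\in[1,B)$, the *head-start detector* is defined as follows. Its statistic $Y$ starts at 1. Between alarms and shocks, $Y$ evolves as in (3.1) from its current value. At each time, two steps are performed in this order:

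1. If $Y\ge B$, give an alarm and set $Y=1$.
2. For each shock that occurs at this time, replace $Y$ by $\max\{Y,y_k\}$, where $k$ is its type.

Between two alarms $L$ must rise by a factor of at least $B/\max_ky_k$, so alarms do not accumulate.

**Lemma 4.1.** *In every scenario, admissible or not, the conditional delay of this detector is at most $D_B(y_k)$ for a change at a shock of type $k$. It is at most $D_B(1)$ for a change at any time. If $\Theta=\infty$, then for every stopping time $\nu$,*
$$\mathbb EM_\nu\le\beta_B\,\mathbb E\nu+\sum_k\psi_B(y_k)\,\mathbb EN^k_{\nu-}. \tag{4.1}$$

*Proof.* From $\Theta$ until the next alarm, $Y$ dominates the process (3.1) started at time $\Theta$ from $y_k$, or from 1 if there is no shock. This proves the delay bounds.

For (4.1), we may assume that $\nu$ is bounded. Let $\nu_0=0$, and let $\nu_1<\nu_2<\cdots$ be the positive times of alarms or shocks. Write $Y^\circ$ for the statistic before steps 1 and 2. Then
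$$\psi_B(Y_{\nu_i})\le\psi_B(Y^\circ_{\nu_i})-\Delta M_{\nu_i}+\sum_k\psi_B(y_k)\Delta N^k_{\nu_i}.$$
On $\{\nu_i<\nu\}$, apply (3.2) to the interval from $\nu_i$ to $\nu_{i+1}\wedge\nu$. Sum over $i<n$, and use $\psi_B(Y_0^\circ)=0$ and $\psi_B(Y^\circ_t)\ge\Delta M_t$. This bounds $\mathbb EM_{\nu_n\wedge\nu}$ by the right-hand side of (4.1). Now let $n\to\infty$. ∎

The best false alarm rate guaranteed by this lemma is
$$f^*=\inf\Big\{\beta_B+\sum_k\lambda_k\psi_B(y_k)\ :\ 1\le y_k<B,\ \ D_B(y_k)\le d_k\text{ for all }k\Big\}. \tag{4.2}$$

Since $d_k>d_{\min}$, we can fix $r>1$ such that $\mathbb E_0\inf\{t:L_t\ge r\}\le\min_kd_k$. For $B\ge r$, let $y_k(B)$ be the smallest $y\ge1$ with $D_B(y)\le d_k$. The inequality $Y^y\ge yL$ and Lemma 3.1 give
$$1\le y_k(B)\le B/r,\qquad D_B(y_k(B))=d_k\ \text{ whenever }y_k(B)>1. \tag{4.3}$$
We put $\Lambda=\sum_k\lambda_k$.

**Lemma 4.2.** *There is $\bar B<\infty$ such that the infimum in (4.2) is attained in the compact set where $r\le B\le\bar B$ and $1\le y_k\le B/r$. The same $\bar B$ works if the rates are increased.*

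The proof is in Appendix B. We can now state the main result.

**Theorem 4.3.** *Under Assumption A1, the smallest false alarm rate among all detectors satisfying (2.2) is $f^*$. More precisely:*

*(i) The head-start detector that attains (4.2) satisfies (2.2). In every admissible scenario with $\Theta=\infty$, it has $\mathbb EM_\nu\le f^*\mathbb E\nu$ for all stopping times $\nu$.*

*(ii) For every $\varepsilon>0$, there is one mechanism that produces admissible shocks from the past data, the past alarms and independent coin tosses, and under which every detector satisfying (2.2) has*
$$\liminf_{t\to\infty}\frac{\mathbb EM_t}{t}\ge f^*-2\varepsilon$$
*when $\Theta=\infty$.*

*Proof.* Part (i) follows from Lemma 4.1 and (2.1). For (ii), we play the game of Section 3 repeatedly, raising the price of time when the rounds have been too long.

*Step 1: the mechanism.* We may assume $\varepsilon<\beta_r$. For $b\in[\varepsilon,\beta_r]$, let $B(b)$ be the smallest $B\ge r$ with $\beta_B=b$. It exists by Lemma 3.1. By (3.5), there is $C<\infty$ such that
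$$\mathbb E_\infty(1+\Lambda\rho_B^y)^2\le C\qquad\text{for }1\le y<B\le B(\varepsilon).$$
Put $\delta=2\varepsilon/C$.

Let $k_1,k_2,\dots$ be independent types with probabilities $\lambda_k/\Lambda$, and set
$$a_n=\Big\lceil\max_k\frac{1+\#\{i<n:k_i=k\}}{\lambda_k}\Big\rceil .$$
Then $a_n/n\to1/\Lambda$ almost surely.

Start with $T_1=a_1$ and $w_1=0$. Round $n$ begins with a shock of type $k_n$ at time $T_n$. Set
$$b_n=\min\{\varepsilon+\delta w_n,\ \beta_r\},\qquad B_n=B(b_n),\qquad x_n=y_{k_n}(B_n).$$
If $x_n=1$, let $\rho_n=0$. Otherwise let $\rho_n=\rho_{B_n}^{x_n}$, computed from the increments after $T_n$ and a new uniform variable. The round ends at the first alarm after $T_n$ or at $T_n+\rho_n$, whichever comes first. Denote its length by $\xi_n$, and put
$$u_n=\Lambda\xi_n-1,\qquad w_{n+1}=(w_n+u_n)^+,\qquad T_{n+1}=\max\{T_n+\xi_n,\ a_{n+1}\}.$$
Since $T_n\ge a_n$, the shocks satisfy (2.1).

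*Step 2: one round.* Let $\mathcal H_n$ be generated by the detector's seed and the history up to $T_n$, before $k_n$ is drawn. Let $\sigma_n$ be the time from $T_n$ to the next alarm that would result if the $n$th shock were the last. Given $\mathcal H_n$ and $k_n$, this is a stopping time of the later increments of $X$.

The scenario that keeps only the first $n$ shocks and has $\Theta=T_n$ is admissible. Hence (2.2) gives $\mathbb E_0\sigma_n\le d_{k_n}$ almost surely.

We have $\xi_n=\sigma_n\wedge\rho_n$. Let $\chi_n=1_{\{\sigma_n<\rho_n\}}$. If $\chi_n=1$, there is an alarm in $(T_n,T_{n+1}]$. By Proposition 3.3 and (4.3),
$$\mathbb E[\chi_n-b_n\xi_n\mid\mathcal H_n,k_n]\ge\psi_{B_n}(x_n),$$
where both sides vanish if $x_n=1$. By (4.2),
$$\sum_k\lambda_k\psi_{B_n}(y_k(B_n))\ge f^*-b_n.$$
Averaging over $k_n$, we obtain
$$\Lambda\,\mathbb E\chi_n\ge f^*+\mathbb E[b_nu_n]. \tag{4.4}$$

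*Step 3: summing the rounds.* Define
$$\Psi(w)=\int_0^{w^+}\min\{\delta v,\ \beta_r-\varepsilon\}\,dv,\qquad w\in\mathbb R.$$
The derivative $\Psi'$ is $\delta$-Lipschitz, and $\Psi'(w_n)=b_n-\varepsilon$. Since $\Psi(w_{n+1})=\Psi(w_n+u_n)$ and $u_n\ge-1$,
$$\Psi(w_{n+1})-\Psi(w_n)\le b_nu_n+\varepsilon+\tfrac12\delta u_n^2 .$$
Also $\Psi\ge0$, $\Psi(w_1)=0$ and $\mathbb Eu_n^2\le C$. Hence $\sum_{i\le n}\mathbb E[b_iu_i]\ge-2\varepsilon n$, and (4.4) gives
$$\mathbb E\sum_{i\le n}\chi_i\ge\frac n\Lambda(f^*-2\varepsilon). \tag{4.5}$$

*Step 4: the elapsed time.* If $w_n\ge\beta_r/\delta$, then $B_n=r$, $x_n=1$ and $\xi_n=0$. Therefore
$$w_n\le\beta_r/\delta+\Lambda\max_{i<n}\xi_i.$$
The second moments of the $\xi_i$ are bounded, so $w_n=o(n)$ almost surely by the Borel–Cantelli lemma. Since $u_i+\dots+u_{n-1}\le w_n$ for all $i\le n$,
$$T_n=\max_{i\le n}(a_i+\xi_i+\dots+\xi_{n-1})\le\max_{i\le n}\Big(a_i-\frac i\Lambda\Big)+\frac{n+w_n}{\Lambda}=\frac n\Lambda+o(n).$$

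Fix $\theta\in(0,1)$ and take $n=\lfloor\theta\Lambda t\rfloor$. Then $\mathbb P(T_{n+1}>t)\to0$ as $t\to\infty$, and
$$\mathbb EM_t\ge\mathbb E\sum_{i\le n}\chi_i-n\,\mathbb P(T_{n+1}>t).$$
By (4.5), $\liminf_t\mathbb EM_t/t\ge\theta(f^*-2\varepsilon)$. Letting $\theta\uparrow1$ completes the proof. ∎

**Remark 4.4.** The value is unchanged if (2.1) is weakened to $\limsup_t\mathbb EN^k_t/t\le\lambda_k$, since (4.1) still applies. Taking $\nu$ to be the first alarm in (i) shows that the mean time to a false alarm is at least $1/f^*$. The lower bound uses shocks that react to the data. If the shocks are known to be independent of the data, we claim only the upper bound.

For one type of shock with delay bound $d$, let $B_0$ be the largest threshold with $D_{B_0}(1)=d$. The ordinary CUSUM detector with this threshold has false alarm rate $\beta_0:=\beta_{B_0}$.

**Corollary 4.5.** *Let $K=1$. There is $\lambda_c\in(0,\infty)$ such that $f^*<\beta_0$ for $\lambda<\lambda_c$, and $f^*=\beta_0$ for $\lambda\ge\lambda_c$.*

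*Proof.* By (4.2), $f^*$ is a concave nondecreasing function of $\lambda$. It is at most $\beta_0$ and tends to zero with $\lambda$. It remains to show that $f^*=\beta_0$ for large $\lambda$.

Let $(B,y)$ be feasible with $\beta_B<\beta_0$. Put $\sigma=\sigma^y_B$, $\rho=\rho^1_{B_0}$ and $q=\mathbb P_\infty(\sigma<\rho)$. Proposition 3.3 gives
$$q\ge\beta_0\,\mathbb E_\infty(\sigma\wedge\rho)\ge\beta_0\big(\mathbb P_\infty(\rho>1)-q\big).$$
Hence $q\ge q_0:=\beta_0\mathbb P_\infty(\rho>1)/(1+\beta_0)>0$. By (3.3),
$$\psi_B(y)\ge q-\beta_B\mathbb E_\infty(\sigma\wedge\rho)\ge q_0(1-\beta_B/\beta_0).$$
So $\beta_B+\lambda\psi_B(y)\ge\beta_0$ as soon as $\lambda\ge\beta_0/q_0$. ∎

We can also allow for a change that is not announced by any shock.

**Corollary 4.6.** *Let $d_0\in(d_{\min},\infty)$. In addition to (2.2), require a conditional delay of at most $d_0$ for a change at any stopping time. Then the smallest false alarm rate is given by (4.2) with the additional constraint $D_B(1)\le d_0$, and it is attained by a head-start detector.*

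*Proof.* The upper bound is Lemma 4.1. For the converse, add a type 0 with delay bound $d_0$ and rate $\lambda_0$, and let the given detector ignore the shocks of this type. By Theorem 4.3, its false alarm rate is at least the value (4.2) of the enlarged problem, for every $\lambda_0$.

Let $\lambda_0\to\infty$. By Lemma 4.2, the minimizers have a feasible limit point $(B,y_0,\dots,y_K)$. The values stay bounded, so $\psi_B(y_0)=0$. Also, $\beta_B+\sum_{k\ge1}\lambda_k\psi_B(y_k)$ is at most the false alarm rate of the given detector.

Since $\sigma_B^{y_0}\le\sigma_B^1$ and their $\mathbb P_\infty$-means agree, the two times coincide almost surely under both laws. Hence $D_B(1)=D_B(y_0)\le d_0$. The limit point does not depend on the given detector, so it defines an optimal one. ∎

We now return to the Wiener process. Write $B=e^h$ and $y=e^s$. The process $\log Y^y$ is reflected at zero. Its generator is $I(\partial^2-\partial)$ under $\mathbb P_\infty$ and $I(\partial^2+\partial)$ under $\mathbb P_0$. Itô's formula, applied to $g(x)$ and to $g(-x)$, gives the classical expressions
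$$\beta_B=\frac I{g(h)},\qquad\psi_B(y)=\frac{g(s)}{g(h)},\qquad D_B(y)=\frac{g(-h)-g(-s)}I . \tag{4.6}$$

**Corollary 4.7.** *Consider the Wiener process with $K=1$ and $m=\lambda\gamma>1$. If $m<e^{h_0}$, the smallest delay bound compatible with $\mathrm{FAR}\le1/\gamma$ is (1.2), and it is attained with the parameters (1.1). If $m\ge e^{h_0}$, it is $g(-h_0)/I$, and it is attained by the ordinary CUSUM detector.*

*Proof.* Fix $d>0$, and let $h_d>0$ solve $g(-h_d)=Id$. In (4.2) we minimize $(I+\lambda g(s))/g(h)$. It suffices to consider $h\ge h_d$, with $s$ determined by $g(-s)=g(-h)-Id$. For $h>h_d$,
$$\frac{ds}{dh}=\frac{1-e^{-h}}{1-e^{-s}}>1,\qquad\frac{d\,g(s)}{d\,g(h)}=e^{s-h}.$$
Thus $I+\lambda g(s)$ is a convex function of $g(h)$. A point therefore minimizes the ratio if either
$$\lambda e^{s-h}=\frac{I+\lambda g(s)}{g(h)},\qquad\text{or}\qquad s=0\ \text{ and }\ \lambda e^{-h}\ge\frac I{g(h)} .$$

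Both sides of the first equation equal $1/\gamma$ exactly when $h-s=\log m$ and $(m-1)(s+1)=I\gamma+\log m$. This is (1.1). Here $s>0$ exactly when $g(\log m)<I\gamma$, that is, when $m<e^{h_0}$. The delay of this pair is (1.2), by (4.6). If $m\ge e^{h_0}$, the pair $(h_0,0)$ satisfies the second condition, again with ratio $1/\gamma$.

In both cases $f^*=1/\gamma$ at the stated delay. Finally, $f^*$ is strictly decreasing in $d$, since a larger $d$ allows us to raise the $h$ of a minimizer while keeping $s$ fixed. So no smaller delay is possible. ∎

For $\mu=1$ and $\gamma=1000$, the critical rate is $\lambda_c\approx0.507$, and the formulas give the following values.

| $\lambda$ | head start $s$ | threshold $h$ | minimax delay |
|---|---|---|---|
| 0.01 | 54.81 | 57.11 | 4.61 |
| 0.10 | 4.10 | 8.70 | 9.18 |
| 0.25 | 1.03 | 6.55 | 10.33 |
| $\ge\lambda_c$ | 0 | 6.23 | 10.46 |

## 5. Bayesian formulation

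We keep the Wiener model with one type of shock. As in [12], each shock now causes the change with probability $p\in(0,1)$.

A *Bayesian scenario* consists of a Wiener process $W$ in some filtration, finite stopping times $T_1\le T_2\le\cdots$, and an index $\zeta$ that is independent of the filtration, with $\mathbb P(\zeta=n)=p(1-p)^{n-1}$. We put $\Theta=T_\zeta$ and $X_t=W_t+\mu(t-\Theta)^+$. The first $\zeta$ shocks occur at $T_1,\dots,T_\zeta$. The later shocks are arbitrary and may be absent.

For a given $\vartheta>0$, we assume only that $\mathbb E\Theta\le\vartheta$. The model of [12] with $\pi=0$ is one such scenario, with $\vartheta=1/(\lambda p)$.

A *rule* $\tau$ is the first alarm of a nonrandomized detector. For a delay cost $c>0$, its risk is
$$R(\tau)=\mathbb P(\tau\le\Theta)+c\,\mathbb E(\tau-\Theta)^+ .$$
In [12], a rule may react instantly to a shock, and a false alarm is the event $\{\tau<\Theta\}$. Replacing such a rule by $\tau+\varepsilon$ shows that the two conventions have the same minimax value.

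Put $\omega=(1-p)/p$. With the notation of (4.6), define
$$\Gamma(h,s)=\frac{(1-cD_B(y))^+\,(1-\beta_B\vartheta)^+}{1+\omega\psi_B(y)} .$$

**Theorem 5.1.** *The head-start rule with parameters $(h,s)$ has risk at most $1-\Gamma(h,s)$ in every Bayesian scenario with $\mathbb E\Theta\le\vartheta$. Moreover,*
$$\inf_\tau\ \sup_{\mathbb E\Theta\le\vartheta}R(\tau)=1-\sup_{0\le s<h}\Gamma(h,s).$$

*Proof.* For a given rule, let $E_n$ be the event that there is no alarm in $[0,T_n]$ when the data are $W$ and the shocks are $T_1,\dots,T_{n-1}$. This event is independent of $\zeta$, and
$$\mathbb P(\tau>\Theta)=\sum_np(1-p)^{n-1}\mathbb P(E_n).$$

*Step 1: the upper bound.* Let $\alpha=\mathbb P(\tau\le\Theta)$ for the head-start rule. Add $\zeta$ to $\mathcal F_0$, and apply (4.1) to the data $W$, the shocks $T_1,\dots,T_{\zeta-1}$ and the time $\nu=\tau\wedge\Theta$. The mean number of shocks before $\nu$ is at most
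$$\sum_n(1-p)^n\mathbb P(E_n)=\omega(1-\alpha).$$
Hence $\alpha\le\beta_B\vartheta+\omega\psi_B(y)(1-\alpha)$, that is,
$$1-\alpha\ge\frac{1-\beta_B\vartheta}{1+\omega\psi_B(y)}.$$
The pathwise comparison in Lemma 4.1 gives $\mathbb E(\tau-\Theta)^+\le(1-\alpha)D_B(y)$. Thus $R(\tau)\le1-\Gamma(h,s)$ whenever $cD_B(y)\le1$. If $cD_B(y)>1$, then $\Gamma(h,s)=0$. Such pairs do not affect the supremum, and the first assertion of the theorem is to be read for pairs with $cD_B(y)\le1$.

*Step 2: a multiplier.* Let $\tau$ be any rule, with worst-case risk $1-G_0$. We may assume $G_0>0$. Consider scenarios with no shocks after the $\zeta$th, and with no restriction on $\mathbb E\Theta$. For each of them put
$$G=1-R(\tau),\qquad H=\mathbb E(\tau\wedge\Theta).$$
If a false alarm occurs, we may move all the remaining $T_n$ to the time of that alarm. This preserves the risk and makes $\mathbb E\Theta=H$. Hence $H\le\vartheta$ implies $G\ge G_0$.

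The function $x\mapsto\inf\{G:H\le x\}$ on $[0,\infty)$ is nonincreasing and at most 1. It is convex, because scenarios can be mixed by an initial coin toss. It is at least $G_0$ at the interior point $\vartheta$, so it has a supporting line there. Thus, for some $\ell\ge0$,
$$G+\ell H\ge v:=G_0+\ell\vartheta\qquad\text{whenever }H<\infty. \tag{5.1}$$
Fix $\varepsilon>0$, and choose $B=e^h$ with $\beta_B=(\ell+\varepsilon)/v$. Put
$$\Gamma_B=\sup_{1\le y<B}\frac{(1-cD_B(y))^+}{1+\omega\psi_B(y)} .$$

*Step 3: proof that $\Gamma_B\ge v$.* We construct a scenario with $T_1=0$. On $E_n$, let $\sigma_n$ be the remaining time to the alarm if the $n$th shock is the last. Given the past, let $D_n=\mathbb E_0\sigma_n\in(0,\infty]$.

If $D_n\ge D_B(1)$, put $x_n=1$ and $\rho_n=0$. Otherwise choose $x_n$ with $D_B(x_n)=D_n$, and put $\rho_n=\rho_B^{x_n}$. Set $T_{n+1}=T_n+\sigma_n\wedge\rho_n$ on $E_n$, and $T_{n+1}=T_n$ off $E_n$.

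Given the past, write
$$q_n=\mathbb P_\infty(\sigma_n<\rho_n),\qquad t_n=\mathbb E_\infty(\sigma_n\wedge\rho_n),\qquad\psi_n=\psi_B(x_n).$$
Proposition 3.3 and the definition of $\Gamma_B$ give
$$\beta_Bt_n\le q_n-\psi_n,\qquad p(1-cD_n)\le\Gamma_B\big(p+(1-p)\psi_n\big).$$
Let $e_n=(1-p)^{n-1}1_{E_n}$. Then $e_1=1$ and
$$\mathbb E\big[e_n(p+(1-p)q_n)\big]\le\mathbb Ee_n-\mathbb Ee_{n+1}.$$
Also $H<\infty$ by (3.5). If $\Gamma_B<v$, we would obtain
$$\begin{aligned}G+v\beta_BH&=\sum_n\mathbb E\,e_n\big[p(1-cD_n)+(1-p)v\beta_Bt_n\big]\\&\le\sum_n\mathbb E\,e_n\big[v(p+(1-p)q_n)-p(v-\Gamma_B)\big]<v .\end{aligned}$$
Since $v\beta_B>\ell$, this contradicts (5.1).

Therefore $\Gamma_B\ge v$, and
$$\sup\Gamma\ge v(1-\beta_B\vartheta)=G_0-\varepsilon\vartheta.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 5.2.** Every maximizer of $\Gamma$ gives an exactly minimax rule. As $h\to\infty$ and $h-s\to0$, the function $\Gamma$ tends to $p$, which corresponds to stopping at the first shock. Under Poisson timing, the Bayesian and minimax problems are solved by different statistics [8, 12]. Under arbitrary timing, one family of rules gives the value of both.

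## Appendix A: On the reflected likelihood ratio

*Proof of Lemma 3.2.* Write $(\widehat Y^x,S^x)$ for the processes in (3.4) started from $x$. For $1<x<B$, let
$$\eta(x)=\inf\{t:xL_t\notin(1,B)\}.$$
Call the exit *low* if $xL_{\eta(x)}\le1$, and *high* otherwise.

Fix a path and a time $t$. The function
$$F_t(x)=S^x_t(\widehat Y^x_t-\kappa)$$
is continuous on $[1,B]$. We split $(1,B)$ into three sets.

*A low exit by time $t$.* Let $x'$ belong to this set, and let $1<x<x'$. Before $\eta(x')$ we have $Y^x\le x'L<B$, so neither process is reflected at $B$. At time $\eta(x')$ both processes equal 1, and
$$S^x=xL_{\eta(x')},\qquad S^{x'}=x'L_{\eta(x')}.$$
From then on $\widehat Y^x=\widehat Y^{x'}$ and $S^x/x=S^{x'}/x'$. Hence this set is an initial interval of $(1,B)$, and $F_t(x)/x$ is constant on it.

*A high exit by time $t$.* Let $x$ belong to this set, and let $x<x'<B$. Before $\eta(x)$, the process $x'L$ reflected at $B$ stays at or above $xL>1$. At time $\eta(x)$ both processes equal $B$ and $S^x=S^{x'}=1$. They coincide afterwards. Hence this set is a final interval, and $F_t$ is constant on it.

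*No exit by time $t$.* On the remaining interval, $F_t(x)=xL_t-\kappa$.

Thus $F_t$ is continuous and piecewise affine. Except at two points at most,
$$F_t'(x)=L_t\,1_{\{t<\eta(x)\}}+\frac{F_t(x)}x\,1_{\{\eta(x)\le t,\ \text{low exit}\}} .$$
Integrate in $x$ and $t$, and take expectations. Fubini's theorem applies by (3.5), since $|F_t'(x)|\le(B+|\kappa|)S_t^x$.

At a low exit, $\widehat Y^x=1$ and $S^x=xL_{\eta(x)}$. The strong Markov property and a change of measure therefore give
$$\begin{aligned}U(y)-U(1)&=\int_1^y\Big(\mathbb E_\infty\int_0^{\eta(x)}L_t\,dt+U(1)\,\mathbb E_\infty[L_{\eta(x)};\text{ low exit}]\Big)dx\\&=\int_1^y\Big(\mathbb E_0\eta(x)+D_B(1)\,\mathbb P_0(\text{low exit})\Big)dx .\end{aligned}$$
The last integrand equals $D_B(x)$, by the strong Markov property of $Y^x$ at $\eta(x)$. ∎

## Appendix B: Other proofs

*Proof of Lemma 3.1.* There is $t_0$ such that $\{L_{t_0}\ge B\}$ has positive probability under both laws. Since $Y^y_{t+t_0}\ge L_{t+t_0}/L_t$, the time $\sigma_B^y$ has a geometric tail. The paths of $Y^1$ are locally bounded, so $\sigma_B^1\uparrow\infty$ as $B\to\infty$.

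The ratio $Y^{y'}/Y^y$ lies between 1 and $y'/y$. By dominated convergence, it therefore suffices to show that $B\mapsto\sigma_B^y$ is almost surely continuous at each fixed $B>y$.

In discrete time this holds because $Y^y_n\ne B$ for all $n$, almost surely. In continuous time, $Y^y$ exceeds $B$ immediately after $\sigma^y_B$, by Assumption A1 and the strong Markov property. This gives right continuity.

For left continuity, let $B_n\uparrow B$ and $\sigma^y_{B_n}\uparrow\sigma$. Either the sequence is eventually constant, or $Z$ has no jump at $\sigma$, by quasi-left continuity. In both cases $Y^y_\sigma\ge B$, so $\sigma=\sigma_B^y$. ∎

*Proof of Lemma 4.2.* A threshold $B<r$ is no better than the threshold $r$ with all $y_k=1$. For $B\ge r$, the best head starts are the $y_k(B)$. Denote the resulting objective by $f(B)$.

Choose $r'>r$ with $D_{r'}(1)>\max_kd_k$. Since $Y^y\le yY^1$, we have $D_B(y)\ge D_{B/y}(1)$. Hence
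$$B/r'<y_k(B)\le B/r. \tag{B.1}$$
For $\bar B>r'$, let
$$\bar\eta=\inf\{t:L_t\notin(r'/\bar B,\ r)\}.$$
We have $\mathbb P_\infty(\sup_tL_t<r)\ge1-1/r>0$, so $\mathbb E_\infty\bar\eta\to\infty$ as $\bar B\to\infty$. Fix $\bar B$ with $\Lambda\,\mathbb E_\infty\bar\eta\ge1$. This condition persists when the rates increase.

Let $B>\bar B$, and put $\sigma=\sigma_B^{y_k(B)}$ and $\rho=\rho_{\bar B}^{y_k(\bar B)}$. By (B.1), $\sigma\wedge\rho\ge\bar\eta$. Also $y_k(\bar B)>1$, so (4.3) gives
$$\mathbb E_0\sigma\le d_k=D_{\bar B}(y_k(\bar B)).$$
From (3.3) and (3.7),
$$\psi_B(y_k(B))\ge J_B(\sigma,\rho)\ge\psi_{\bar B}(y_k(\bar B))+(\beta_{\bar B}-\beta_B)\,\mathbb E_\infty\bar\eta .$$
Multiplying by $\lambda_k$ and summing, we find
$$f(B)-f(\bar B)\ge(\beta_{\bar B}-\beta_B)(\Lambda\,\mathbb E_\infty\bar\eta-1)\ge0.$$
So (4.2) may be restricted to the feasible points of the stated compact set. The minimum is attained there by Lemma 3.1. ∎
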